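\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}

\title{Regular networks that fire collectively\\ at arbitrarily high excitation thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how high an excitation threshold $a$ noise can overcome in a network of active rotators, each of which is excitable for $a>1$. In mean-field theory we prove that a stationary resting state exists whenever $a>a_*=1.187\ldots$, for every degree distribution with finite second moment, every attractive coupling and every noise intensity. The constant is sharp; the stability of this state is not studied. Our main result is that collective firing on networks of bounded degree is possible at every threshold. For each $a>1$, each degree $k\ge3$ and each amplitude $0<r<1/a$, we construct connected $k$-regular networks on which the mean field rotates with amplitude $r$ and frequency $\sqrt{1-a^2r^2}$, up to an arbitrarily small time-averaged error. Coupling and noise are large but independent of the size $N$, the elements may start at rest, and with high probability the rhythm lasts for a time exponential in $N$. At the same parameters, an expander of the same size and degree has frequency close to zero. The order $1/a$ of the amplitude is optimal in a root-mean-square sense.
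\end{abstract}

\section{Introduction}

A population of excitable elements can produce a rhythm although none of its members oscillates. Noise lifts the elements over their threshold, and coupling makes them fire together \cite{Lin}. The standard model is the active rotator of Shinomoto and Kuramoto \cite{SK,SSK}, whose bifurcations have been charted by Gaussian closures \cite{KS,ZNFS}. In these diagrams noise-induced firing occupies a narrow strip next to the value $a=1$ at which a single element becomes excitable.

Sonnenschein, Zaks, Neiman and Schimansky-Geier \cite{SZNS} asked how the network changes this picture. They used a mean-field theory for random networks in which a node is described by its degree. They found that the degree of a regular network only rescales the coupling, whereas a broad degree distribution can widen the oscillatory region. This leads to the question addressed here. How far can network structure push the threshold up to which noise causes collective firing, and is the degree distribution the feature that matters?

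The closest rigorous result is due to Giacomin, Pakdaman, Pellegrin and Poquet \cite{GPPP}. For all-to-all coupling, with strong noise and strong coupling, they obtained stable periodic solutions for $1<a<a_*$, where $a_*$ is the constant \eqref{astar} below. Other mean-field excitable systems are treated in \cite{LP}. Mean-field limits on graphs hold for diverging degrees \cite{DGL}, and in that setting the Kuramoto model ($a=0$) stays synchronized for almost exponential times \cite{Cop}. For bounded degrees there are limit theorems on finite time intervals \cite{ORS}, and results on noiseless synchronization of expanders \cite{ABK}. Strongly coupled stars of rotators are studied in \cite{KSN}.

We give two answers. In mean-field theory no degree distribution with finite second moment can remove the resting state beyond $a_*$, at any noise intensity or attractive coupling (Theorem~\ref{mf}). On the other hand, for every $a$ and every $k\ge3$, specially wired $k$-regular networks fire collectively at suitable large values of noise and coupling (Theorem~\ref{main}). This holds for nearly synchronous initial states, up to a small time-averaged error, and for exponentially long times. Other $k$-regular networks have almost zero frequency at the same parameters.

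Our networks consist of a synchronized core carrying long chains. Noise randomizes the phases along a chain, so that the forces which pin its elements cancel. Each link is nevertheless stiff, and the chain passes its whole driving torque on to the core. That loss of coherence weakens pinning is the idea of the approximate theory of Tessone et al.\ \cite{TSTC}, and it is familiar from rough interfaces \cite{NG}. The chains provide this loss of coherence without a loss of torque. The proof uses the local equilibrium method of hydrodynamic limits \cite{GPV,KOV}.

Section~\ref{model} defines the model and bounds the amplitude of any collective oscillation. Section~\ref{secmf} treats the mean-field equations without a closure. In section~\ref{local} we construct the networks and prove static estimates for them. Section~\ref{results} states and proves the main theorem.

\section{Model}\label{model}

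On an undirected, unweighted graph with $N$ nodes, the phases $\phi_u\in\mathbb T=\mathbb R/2\pi\mathbb Z$ obey
\begin{equation}\label{sde}
d\phi_u=\Big[1-a\sin\phi_u+K\sum_{v\sim u}\sin(\phi_v-\phi_u)\Big]dt+\sqrt{2D}\,dW_u ,
\end{equation}
with independent Brownian motions $W_u$ and $a>0$. The coupling $K\ge0$ is $\kappa/N$ in the notation of \cite{SZNS}. We write
\[
Z=\frac1N\sum_u e^{i\phi_u},\qquad E=\sum_{uv}\big(1-\cos(\phi_u-\phi_v)\big),\qquad b_u=1-a\sin\phi_u ,
\]
where $uv$ runs over the edges, and $\one=(1,\dots,1)$. For $a>1$ and $D=0$, the rest state $\phi_u\equiv\arcsin(1/a)$ is linearly stable on every graph. By collective firing we mean rotation of $Z$ around the origin.

At a high threshold the amplitude has to be small. Let $\tilde\mu$ be the probability density proportional to $\exp[(a\sum_u\cos\phi_u-KE)/D]$.

\begin{proposition}\label{amp}
Let $D>0$, and let the initial law have a smooth positive density with relative entropy $\mathcal H_0$ with respect to $\tilde\mu$. On every graph,
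\[
\Big(\frac1t\int_0^t\EE(\im Z)^2\,ds\Big)^{1/2}\le\frac1a\sqrt{1+\frac{2D\mathcal H_0}{Nt}}+\sqrt{\frac D{aN}} .
\]
\end{proposition}

\begin{proof}
Let $p$ be the density at time $t$ and $g=D\nabla\log(p/\tilde\mu)$, so that $\partial_tp=-\dv(p(\one-g))$. The relative entropy satisfies $D\dot{\mathcal H}=\EE[g\cdot(\one-g)]\le\frac12(N-\EE|g|^2)$. Hence the time average of $\EE|g|^2$ is at most $N+2D\mathcal H_0/t$. With $Y=\im Z$ we have $\one\cdot g=D\,\one\cdot\nabla\log p+aNY$. Integration by parts gives $aN\,\EE Y^2=\EE[Y\,\one\cdot g]+D\,\EE\re Z$. Average over time, use Cauchy--Schwarz and solve the resulting quadratic inequality.
\end{proof}

\section{Mean-field theory}\label{secmf}

Let the nodes belong to classes $\alpha$ with distribution $P$, coupled by a kernel $J\ge0$ in $L^2(P\otimes P)$. The phase density of class $\alpha$ solves
\begin{equation}\label{fpe}
\partial_t\rho_\alpha=-\partial_\phi\big[(1+\im(H_\alpha e^{-i\phi}))\rho_\alpha\big]+D\partial_\phi^2\rho_\alpha,\qquad
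H_\alpha=a+\int J(\alpha,\alpha')\,m_{\alpha'}\,P(d\alpha'),
\end{equation}
where $m_\alpha=\int e^{i\phi}\rho_\alpha\,d\phi$. The theory of \cite{SZNS} is the case $J(k,k')=Kkk'/\langle k\rangle$, which is square integrable when the degrees have a finite second moment. General kernels also allow degree correlations and directed links. With the modified Bessel functions $I_0,I_1$, put
\begin{equation}\label{astar}
a_*=\max_{y>0}\frac{I_0(y)^2-1}{I_0(y)I_1(y)}=1.187\ldots
\end{equation}

\begin{theorem}\label{mf}
(i) If $a>a_*$, then for all such $P,J$ and all $D>0$, Eq.~\eqref{fpe} has a stationary solution with $m_\alpha\ne0$ and $0<\arg m_\alpha\le\arcsin(a_*/a)$ for almost every $\alpha$.

(ii) If $a<a_*$, there are $D>0$ and a constant kernel for which no stationary solution has $\re m\ge0$.
\end{theorem}

The proof rests on a bound for one rotator. Let $\varrho e^{i\delta}$ be the stationary mean of $e^{i\phi}$ in a constant field $H=h>0$.

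\begin{lemma}\label{lead}
For all $h,D>0$ we have $\varrho>0$, $0<\delta<\pi/2$ and $h\sin\delta\le a_*$.
\end{lemma}

\begin{proof}
Fix $\nu=1/D$ and use $x=h/D$ as variable. The stationary moments satisfy $c_{n-1}-c_{n+1}=2(n-i\nu)c_n/x$ and $c_0=1$. They are bounded, so $c_n=I_{n-i\nu}(x)/I_{-i\nu}(x)$ for $n\ge0$. By the Bessel recurrences, $M=c_1=\varrho e^{i\delta}$ solves
\begin{equation}\label{ric}
M'=1-M^2-\frac{1-2i\nu}{x}M,\qquad M\sim\frac{x}{2(1-i\nu)}\quad(x\to0).
\end{equation}
The product formula \cite[10.31.3]{DLMF} gives
\[
F(x):=|\Gamma(1-i\nu)I_{-i\nu}(x)|^2=\sum_{j\ge0}\binom{2j}{j}\frac{(x/2)^{2j}}{\prod_{l=1}^j(l^2+\nu^2)},
\]
and $F'/F=2\re M$. By the imaginary part of \eqref{ric}, $(\nu-x\im M)F$ is constant, so $x\im M=\nu(1-1/F)$. Thus $M$ lies in the open first quadrant, and
\begin{equation}\label{torque}
h\sin\delta=\frac{1-1/F}{\varrho},\qquad \nu\cot\delta=\frac{xF'}{2(F-1)} .
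\end{equation}
The last expression increases with $x$, because $F-1$ is a power series with nonnegative coefficients. Hence $\delta'\le0$, and $\xi=x\cos\delta$ satisfies $\xi'\ge\cos\delta>0$.

By \eqref{ric}, $\varrho'=g\cos\delta$ with $g=1-\varrho^2-\varrho/\xi$ and $g(0+)=1/2$. At a first zero of $g$ we would have $g'=\varrho\xi'/\xi^2>0$, which is impossible. So $g>0$, and
\[
0<\frac{d\varrho}{d\xi}\le1-\varrho^2-\frac\varrho\xi .
\]
The increasing bijection $\varrho_0=I_1/I_0:(0,\infty)\to(0,1)$ solves this with equality on the right. The function $w=\xi(\varrho-\varrho_0(\xi))$ vanishes at $0$ and obeys $dw/d\xi\le-(\varrho+\varrho_0)w$, so $w\le0$. In other words, $y=\varrho_0^{-1}(\varrho)\le\xi$. Therefore
\[
\frac{d\log F}{d\varrho}=\frac{2\varrho}{1-\varrho^2-\varrho/\xi}\le\frac{2\varrho}{1-\varrho^2-\varrho/y}=\frac{d\log I_0(y)^2}{d\varrho}.
\]
We get $F\le I_0(y)^2$, and \eqref{torque} yields $h\sin\delta\le(1-I_0(y)^{-2})/\varrho_0(y)\le a_*$.
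\end{proof}

\begin{proof}[Proof of Theorem~\ref{mf}]
(i) Let $\vartheta=\arcsin(a_*/a)$. Consider the closed convex set of $m\in L^2(P)$ with values in the sector $|z|\le1$, $0\le\arg z\le\vartheta$. For such $m$ we have $0\le\arg H_\alpha\le\vartheta$ and
\[
|H_\alpha|\sin(\vartheta-\arg H_\alpha)=-\im(H_\alpha e^{-i\vartheta})\ge a\sin\vartheta=a_* .
\]
By Lemma~\ref{lead}, the stationary mean in the field $H_\alpha$ is nonzero and has argument $\arg H_\alpha+\delta\in(0,\vartheta]$. So the self-consistency map preserves the set. It is continuous and compact because $J$ is Hilbert--Schmidt. Schauder's theorem gives a fixed point.

(ii) Let $y_*$ be a maximizer in \eqref{astar}, $\beta=y_*/\varrho_0(y_*)$ and $J=\beta D$. A stationary solution has $H\neq0$, and $m=\varrho e^{i\vartheta}$ satisfies
\[
D(\xi-\beta\varrho)=a\cos\vartheta,\qquad h\sin\delta=a\sin\vartheta,\qquad h=|H| .
\]
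Suppose that solutions with $\cos\vartheta\ge0$ exist along a sequence $D\to\infty$. Since $x\le\beta+a/D$, we may assume $x\to y\ge0$. Then $\beta\le\xi/\varrho\to y/\varrho_0(y)$. This function of $y$, equal to $2$ at $y=0$, is strictly increasing, so $y\ge y_*$. Now $\xi-\beta\varrho\to0$ forces $y=y_*$. By \eqref{torque}, $h\sin\delta\to a_*>a$, a contradiction.
\end{proof}

\section{Local equilibrium on necklace networks}\label{local}

Fix $k\ge3$ and $r\in(0,1]$. From now on $\beta=K/D$ is a large integer and $L=\beta^2$. Positive constants $C,c$ may depend on $k$ and $r$, and in section~\ref{results} on $a$. Constants $C_\beta,c_\beta$ may also depend on $\beta$. None depends on $D$ or $N$.

\subsection{The networks}

We start from $k$-regular graphs $G_0$ on $n_0$ nodes, one for each large $n_0$ with $kn_0$ even, with two properties.
\begin{itemize}
\item[(a)] Each set $S$ with $|S|\le n_0/2$ has at least $c|S|$ boundary edges.
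\item[(b)] For every $\eta>0$ there is $\zeta>0$ such that, for large $n_0$, each set with $|S|\le\zeta n_0$ spans at most $(1+\eta)|S|$ edges.
\end{itemize}
A random $k$-regular graph satisfies (a), and (b) for any fixed $\eta$, with probability tending to one \cite{Bol}, \cite[Sect.~4.6]{HLW}. So such a sequence exists.

A \emph{bead} is a complete graph on $k+1$ nodes with one edge removed. The ends of the removed edge are its \emph{ports}. To insert $j$ beads into an edge $xy$, delete that edge and join $x$ to $y$ through $j$ beads in series, using $j+1$ \emph{links} attached at the ports. This preserves $k$-regularity.

Choose any $q=\lfloor(1-r)n_0/(r(k+1)L)\rfloor$ edges of $G_0$ and insert one bead into each. In the $j$th of these beads choose an edge $x_jy_j$ and insert $L$ beads into it. We call these $L$ beads the $j$th \emph{necklace}. The remaining $n=n_0+q(k+1)$ nodes form the \emph{core}. The resulting connected $k$-regular graph is denoted by $G_{r,\beta}$. It has $N=n+qL(k+1)$ nodes, and $|n/N-r|\le C/L$ for large $n_0$. Note that $G_{1,\beta}=G_0$.

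A bead stays connected when one more edge is removed. The core is therefore $G_0$ with some edges replaced by connected graphs of bounded size. Property (a) is equivalent to the case $p=1$ of the Poincar\'e inequality
\begin{equation}\label{poin}
\sum_u|g_u-\operatorname{med}g|^p\le C\sum_{uv}|g_u-g_v|^p\qquad(p=1,2,10),
\end{equation}
and this case passes to the core by following paths through the beads. The other cases follow by applying it to the signed $p$th power of $g-\operatorname{med}g$ and using H\"older's inequality \cite{Mat}. The median can be replaced by the mean.

Small sets in the core also fall apart easily (cf.\ \cite{JT}):
\begin{itemize}
\item[(c)] For every $\eta>0$ there are $\zeta,s>0$ such that, for large $n_0$, each subset $S$ of the core with $|S|\le\zeta n$ can be partitioned into connected pieces of at most $s$ nodes, with at most $\eta|S|$ edges between different pieces.
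\end{itemize}
In $G_0$, by (b), a component $S'$ of $S$ with more than $1/\eta$ nodes becomes a tree after deleting at most $2\eta|S'|$ edges. At most $\eta|S'|$ further deletions cut the tree into subtrees of size $O(k/\eta)$. This proves (c) for $G_0$, with $3\eta$ in place of $\eta$. For the core, partition $S\cap G_0$ in this way. Delete each edge between different pieces, or one link of its bead if it has one. The remaining components of $S$ have bounded size.

\subsection{Rigidity of the core}

Let $E_0$ be the part of $E$ coming from edges of the core. Write
\[
Z_0=\frac1n\sum_{u\in\rm core}e^{i\phi_u}=|Z_0|e^{i\Theta},\qquad\theta_u=\phi_u-\Theta\in(-\pi,\pi].
\]
For a subset $B$ of the core, let $\Delta_B=E_0-\min_{\phi_B}E_0$ be the energy that can be released by changing the phases in $B$. Put
\[
U=\frac1N\Big[\sum_B\Delta_B^5+\sum_{uv\notin\rm core}\big(1-\cos(\phi_u-\phi_v)\big)^5\Big],
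\]
where $B$ runs over the connected subsets of the core with at most $s$ nodes.

\begin{lemma}\label{rigid}
There are $s$ and $\gamma>0$, depending only on $k$ and $r$, such that $E\le2\gamma N$ implies
\[
1-|Z_0|\le CE/N\le\tfrac12,\qquad\frac1N\sum_{u\in\rm core}\theta_u^{10}\le CU,\qquad(E/N)^5\le CU .
\]
\end{lemma}

\begin{proof}
All sums are over the core. By \eqref{poin}, $n(1-|Z_0|^2)=\sum|e^{i\phi_u}-Z_0|^2\le CE$. This gives the first claim for small $\gamma$. Since $\sum(1-\cos\theta_u)=n(1-|Z_0|)$, it also gives $\sum\theta_u^2\le CE$. Let $n_1$ be the number of nodes with $|\theta_u|>1$.

\emph{Small angles.} The function $g_u=\sin\theta_u$ has mean zero, and
\[
\sum_ug_u^9\,\partial_uE_0=\sum_{uv}\sin(\theta_u-\theta_v)(g_u^9-g_v^9).
\]
An edge with $|\theta_u|,|\theta_v|\le1$ contributes at least $c(g_u-g_v)^{10}$, and there are at most $kn_1$ other edges. By \eqref{poin}, $\sum g_u^{10}\le C\sum|g_u|^9|\partial_uE_0|+Cn_1$. Moreover $(\partial_uE_0)^2\le2k\Delta_{\{u\}}$, because $|\partial_u^2E_0|\le k$. Young's inequality gives
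\begin{equation}\label{small}
\sum\theta_u^{10}\le C_1(NU+n_1),
\end{equation}
with $C_1$ independent of $s$.

\emph{Large angles.} Let $S=\{u:|\theta_u|>1/2\}$. Since $|S|\le CE$, we can make $|S|/n$ as small as we wish by the choice of $\gamma$. Define a continuous folding map $f:\mathbb T\to[-\frac12,\frac12]$ as the identity on $[-\frac12,\frac12]$ and as an affine map on the complementary arc. Its slope there has modulus $1/(2\pi-1)<1/5$.

Replace every $\theta_u$ by $f(\theta_u)$. For an edge $uv$, let the shorter arc from $\theta_u$ to $\theta_v$ have length $\ell$, of which $\ell'$ lies outside $[-\frac12,\frac12]$. Folding reduces the distance by at least $t=4\ell'/5$. The energy of the edge thus drops by at least $\cos(\ell-t)-\cos\ell\ge1-\cos t$. The function $d_u=(|\theta_u|-\frac12)_+$ has median zero, and $|d_u-d_v|\le\ell'$. By \eqref{poin}, the total drop of $E_0$ is at least $c\sum d_u^2\ge c_1n_1$, with $c_1$ independent of $s$.

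Now partition $S$ as in (c). Folding a single piece $B$ lowers $E_0$ by at most $\Delta_B\le\eta+\eta^{-4}\Delta_B^5$. The total drop exceeds the sum of these separate drops by at most $6$ for each edge between different pieces. Hence
\[
c_1n_1\le7\eta|S|+\eta^{-4}NU\le7\cdot2^{10}\eta\sum\theta_u^{10}+\eta^{-4}NU .
\]
Choose $\eta$ with $7\cdot2^{10}\eta\,C_1/c_1\le\frac12$. This fixes $\zeta$ and $s$, and then $\gamma$. Inserting the last bound into \eqref{small} proves the second claim. The third follows from $E_0\le C\sum\theta_u^2$ and H\"older's inequality.
\end{proof}

\subsection{Local averages}

Let $d\phi$ be the uniform probability measure on $\mathbb T^N$, and let $d\mu=\mathcal Z^{-1}e^{-\beta E}d\phi$. Restricting the integral to a cube of side $\beta^{-1/2}$ shows that $\beta^{-CN}\le\mathcal Z\le1$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$. For a nonzero real $\psi\in H^1$, set
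\[
\langle g\rangle=\frac{\int g\psi^2d\mu}{\|\psi\|^2},\qquad\cI=\frac{\|\nabla\psi\|^2}{N\|\psi\|^2}.
\]

We need one more observable. Fix a smooth odd $\sigma:\mathbb T\to\mathbb R$ with $\sigma(\theta)=\theta$ for $|\theta|\le1$. For each $j$, take a spanning tree of the $j$th necklace together with $x_j$, directed away from $x_j$. For an edge $e$ of this tree, let $\phi_e$ be the phase increment along it and $w_e$ the number of nodes beyond it. Put
\[
\Psi_j=\sum_ew_e\sigma(\phi_e),\qquad\Psi=\frac1N\sum_j\Psi_j .
\]

\begin{lemma}\label{loc}
For large $\beta$ and every $\psi$,
\begin{align*}
\langle U\rangle&\le C(\log\beta/\beta)^5+C_\beta\cI^{1/2},\\
\langle|Z-\tfrac nNZ_0|\rangle&\le C\beta^{-1/2}+C_\beta\cI^{1/2},\\
\langle|\Psi|\rangle&\le Ce^{-c\beta}+C_\beta(\cI^{1/4}+N^{-1/2}).
\end{align*}
\end{lemma}

\begin{proof}
Normalize $\|\psi\|=1$.

\emph{Replacement by conditional means.} Consider at most $CN$ blocks $A_j$ of at most $C_\beta$ nodes, each node lying in at most $C_\beta$ blocks. Let $\mu_j$ be the conditional expectation under $\mu$ given the phases outside $A_j$. For any functions with $|g_j|\le C_\beta$,
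\begin{equation}\label{repl}
\frac1N\sum_j|\langle g_j-\mu_jg_j\rangle|\le C_\beta\cI^{1/2}.
\end{equation}
Indeed, in the $j$th term we may replace $\psi^2$ by $\psi^2-(\mu_j\psi)^2$, which bounds the term by $C_\beta\|\psi-\mu_j\psi\|$. The conditional law has a density between $c_\beta$ and $C_\beta$ on a torus of bounded dimension. Hence $\|\psi-\mu_j\psi\|\le C_\beta\|\nabla_{A_j}\psi\|$. Cauchy--Schwarz in $j$ gives \eqref{repl}.

\emph{The law of a necklace.} Describe a necklace by its $L+1$ link increments and by the phases in each bead relative to its first port. Let $\pi$ be the product law in which each link and each bead has its own Boltzmann weight. Given the phases outside the necklace, $\mu$ is $\pi$ conditioned on the total increment being $\phi_{y_j}-\phi_{x_j}$.

A link increment has Fourier coefficients $\lambda_l=I_l(\beta)/I_0(\beta)$. They satisfy $0<\lambda_l\le\lambda_1\le1-c/\beta$ for $l\ne0$, and $\sum\lambda_l^2\le C\beta$. So the density of a sum of at least $L/4$ link increments differs from $1$ by at most $C\beta\lambda_1^{L/4-2}=O(e^{-c\beta})$. Adding an independent variable preserves this bound. There are two consequences.
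\begin{itemize}
\item Integrating out a necklace multiplies the weight of the other phases by a constant times $1+O(e^{-c\beta})$.
\item A family of links and beads which omits at least $L/4$ links has conditional density $1+O(e^{-c\beta})$ with respect to $\pi$.
\end{itemize}

\emph{First bound.} Let $\Delta$ be a $C$-Lipschitz function of at most $C$ phases, with minimum zero. Under the law proportional to $e^{-\beta\Delta}$, the event $\Delta>t$ has probability at most $C\beta^Ce^{-\beta t}$. So the mean of $\Delta^5$ is at most $C(\log\beta/\beta)^5$. By the first consequence this applies to $\Delta_B$, if we take as block the union of $B$ and the necklaces attached to it. By the second it applies to the energy of a link or bead, with its necklace as block. Now use \eqref{repl}.

\emph{Second bound.} Under $\pi$, the mean of $e^{i(\phi_u-\phi_v)}$ has modulus at most $\lambda_1^l$ if $l$ links separate $u$ and $v$. The sum of $e^{i\phi_u}$ over half a necklace thus has mean square modulus at most $CL\beta$. Its modulus depends only on the links and beads in that half, so the same bound holds under the conditional law. Apply \eqref{repl} with $g_j$ the modulus of the sum over the $j$th necklace. Then $\mu_jg_j\le CL\beta^{-1/2}$, and $qL\le N$.

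\emph{Third bound.} Take the necklaces as blocks. Each $\sigma(\phi_e)$ has mean zero under $\pi$ by symmetry, so $|\mu_j\Psi_j|\le CL^2e^{-c\beta}$. Let $\tilde\Psi_j=\Psi_j-\mu_j\Psi_j$ and $\tilde\Psi=N^{-1}\sum\tilde\Psi_j$. The function $g_j=\tilde\Psi_j(\tilde\Psi-\tilde\Psi_j/N)$ has $\mu_jg_j=0$, since its second factor does not depend on the $j$th necklace. As $\tilde\Psi^2\le N^{-1}\sum g_j+C_\beta/N$, Eq.~\eqref{repl} gives $\langle\tilde\Psi^2\rangle\le C_\beta(\cI^{1/2}+1/N)$.
\end{proof}

\section{Results: collective firing in regular networks}\label{results}

The network $G_{r,\beta}$ behaves like a single noiseless rotator with threshold $ar$, in the following sense. Let $\gamma$ be as in Lemma~\ref{rigid}.

\begin{theorem}\label{main}
Fix $k\ge3$, $r\in(0,1]$, $a>0$ and $\varepsilon>0$. Choose, in this order, a sufficiently large integer $\beta$, a sufficiently large $D$ and a sufficiently large $T$, and put $K=\beta D$. Then there is $c_0>0$ such that the following holds for \eqref{sde} on $G_{r,\beta}$, for all large $N$ and every initial configuration with $E\le\gamma N/4$.

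With probability at least $1-e^{-c_0N}$, there are continuous real functions $\Phi,\mathcal R,\mathcal M$ with
\begin{equation}\label{adler}
\Phi(t)=\Phi(0)+\int_0^t\big[1-ar\sin\Phi+\mathcal R\big]ds+\mathcal M(t),
\end{equation}
such that for all $t\in[1,e^{c_0N}]$
\begin{equation}\label{err}
\frac1T\int_t^{t+T}\big(|Z-re^{i\Phi}|+|\mathcal R|\big)ds\le\varepsilon,\qquad
\sup_{0\le s\le T}|\mathcal M(t+s)-\mathcal M(t)|\le\varepsilon .
\end{equation}
\end{theorem}

The rest state has $E=0$ and is an admissible initial configuration.

\begin{corollary}\label{freq}
Let $ar\neq1$ and $\omega=\sqrt{(1-a^2r^2)_+}$. On the event of Theorem~\ref{main},
\[
\Big|\frac{\Phi(t+T)-\Phi(t)}T-\omega\Big|\le C\Big(\varepsilon+\frac1T\Big)\qquad(1\le t\le e^{c_0N}).
\]
\end{corollary}

\begin{proof}
On $[t,t+T]$ the function $\tilde\Phi=\Phi-\mathcal M+\mathcal M(t)$ solves $\dot{\tilde\Phi}=v(\tilde\Phi)+\tilde{\mathcal R}$, where $v=1-ar\sin$ and $|\tilde{\mathcal R}|$ has mean at most $C\varepsilon$. If $f'$ is periodic with mean one, then $f(\vartheta)-\vartheta$ is bounded. For $ar<1$, take $f'=\omega/v$ and integrate the derivative of $f(\tilde\Phi)$. For $ar>1$, take $f'\ge0$ supported in $\{v<0\}$ for the upper bound, and in $\{v>0\}$ for the lower bound.
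\end{proof}

Given $a>1$, choose $r<1/a$ and take parameters large enough for both this $r$ and $r=1$. Then $G_{r,\beta}$ fires with frequency close to $\sqrt{1-a^2r^2}$, while the expander $G_0$ with the same $N$ and $k$ has frequency close to zero. The firing is also regular. Divide a window of length $T$ into intervals of a fixed length $t_0$. By Markov's and Gronwall's inequalities, on all but a fraction $O(\sqrt\varepsilon)$ of them $\Phi$ stays within $C(t_0)\sqrt\varepsilon$ of a rotating solution of $\dot\vartheta=1-ar\sin\vartheta$.

We now prove the theorem. The generator of \eqref{sde} is
\[
\mathcal G=D\dv_\mu\nabla+b\cdot\nabla,\qquad\dv_\mu X=\dv X-\beta\nabla E\cdot X .
\]
Let $\cO=\{E<\gamma N\}$, and let $\tau$ be the exit time from $\cO$. We assume $D\ge1+a$.

\subsection{The collective phase}

Give the core nodes $x_j$ the weight $w_u=1+L(k+1)$, and the other core nodes the weight $w_u=1$. These weights sum to $N$. On $\cO$ define the circle-valued function
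\begin{equation}\label{phase}
\Phi=\Theta+\frac1N\sum_{u\in\rm core}w_u\sigma(\theta_u)+\Psi ,
\end{equation}
and lift it continuously along the trajectory.

If $\sigma'$ is replaced by $1$ in the gradient of \eqref{phase}, the terms containing $\nabla\Theta$ cancel and the rest telescopes to $\one/N$. So $X=\nabla\Phi-\one/N$ is given by
\[
NX=\sum_uw_u(\sigma'(\theta_u)-1)(\nabla\phi_u-\nabla\Theta)+\sum_ew_e(\sigma'(\phi_e)-1)\nabla\phi_e .
\]
Only angles of modulus greater than $1$ contribute. By Lemma~\ref{rigid} and the definition of $U$, there are at most $CNU$ of them. The weights are at most $CL$, and $|\nabla\Theta|\le2/\sqrt n$. Hence
\begin{equation}\label{X}
N|X|^2\le CL^2U\le C_\beta .
\end{equation}
Since $E$ is invariant under a common rotation, $\dv_\mu\one=0$. Also $b\cdot\one/N=1-a\im Z$. Up to time $\tau$, It\^o's formula therefore gives \eqref{adler} with
\[
\mathcal R=a(r\sin\Phi-\im Z)+b\cdot X+D\dv_\mu X ,
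\]
and with a martingale $\mathcal M$ whose quadratic variation grows at rate at most $C_\beta D/N$. Let $V=|Z-re^{i\Phi}|+|\mathcal R|$.

\begin{lemma}\label{static}
Given $\varepsilon>0$, let $\beta$, then $D$, then $N$ be large enough. Then $\langle V\rangle\le\varepsilon(1+D^2\cI)$ for every nonzero $\psi\in H^1_0(\cO)$.
\end{lemma}

\begin{proof}
Here $C_\beta$ may depend on $\varepsilon$. By Jensen's inequality and Lemma~\ref{rigid}, the middle term of \eqref{phase} has modulus at most $C(LU)^{1/10}$. Thus
\[
|Z-re^{i\Phi}|\le|Z-\tfrac nNZ_0|+C/L+CU^{1/5}+C(LU)^{1/10}+|\Psi| .
\]
We apply Lemma~\ref{loc} to this and to \eqref{X}. Since $L^2(\log\beta/\beta)^5\to0$, Young's inequality gives, for large $\beta$ and $N$,
\begin{equation}\label{two}
\langle|Z-re^{i\Phi}|\rangle\le\varepsilon+C_\beta\cI,\qquad Q:=N\langle|X|^2\rangle\le\varepsilon^2+C_\beta\cI .
\end{equation}
In particular $\langle|b\cdot X|\rangle\le C\sqrt Q\le C\varepsilon+C_\beta\cI$.

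It remains to estimate $G=\dv_\mu X$. The component $NX_u$ is a smooth function, with derivatives bounded uniformly in $N$, of three things: the phases at $u$ and its neighbours, $Z_0$, and the average $N^{-1}\sum_vw_v(\sigma'(\theta_v)-1)$. The first and second partial derivatives of the last two quantities are at most $C_\beta/N$. So $\partial_v(NX_u)$ and $\partial_v\partial_u(NX_u)$ are bounded by $C_\beta$, and by $C_\beta/N$ unless $v=u$ or $v\sim u$. It follows that $|\partial_vG|\le C_\beta/N$, and hence $|X\cdot\nabla G|\le C_\beta/N$.

Let $\chi(G)=G/\sqrt{G^2+1/N}$. Then $|G|\le G\chi(G)+N^{-1/2}$, $|\chi|\le1$ and $|\chi'|\le\sqrt N$. For $\|\psi\|=1$, integration by parts gives
\[
\langle G\chi(G)\rangle=-\int X\cdot\nabla\big(\chi(G)\psi^2\big)d\mu\le2\sqrt{Q\cI}+C_\beta N^{-1/2}.
\]
With \eqref{two} we obtain $D\langle|G|\rangle\le\varepsilon(1+D^2\cI)+C_\beta D\cI+C_\beta DN^{-1/2}$. Adding the estimates, and taking $D$ and then $N$ large, we get $\langle V\rangle\le C\varepsilon(1+D^2\cI)$. Rename $\varepsilon$.
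\end{proof}

\subsection{Persistence of synchrony in the core}

For $\lambda\ge0$ and $t\ge t_1>0$, let $\psi_t$ be the density with respect to $\mu$ of the measure
\[
A\mapsto\EE\Big[\exp\Big(\lambda N\int_{t_1}^tV\,ds\Big);\ \phi(t)\in A,\ t<\tau\Big].
\]
By the Feynman--Kac formula it solves the forward equation in $H_0^1(\cO)$, so that
\[
\frac d{dt}\|\psi_t\|^2=-2D\|\nabla\psi_t\|^2+2\int\psi_t\,b\cdot\nabla\psi_t\,d\mu+2\lambda N\int V\psi_t^2\,d\mu .
\]
Since $|b|^2\le(1+a)^2N$, we have, with $\cI$ and $\langle\cdot\rangle$ referring to $\psi_t$,
\begin{equation}\label{growth}
\frac1N\frac d{dt}\log\|\psi_t\|^2\le-D\cI+\frac{(1+a)^2}D+2\lambda\langle V\rangle .
\end{equation}

\begin{lemma}\label{trap}
Let $\beta$, then $D$, then $N$ be large enough, and let $E(\phi(0))\le\gamma N/4$. For $\lambda=0$ and all $t\ge t_*=1/(\beta^2D)$,
\begin{equation}\label{L2}
\|\psi_t\|^2\le\beta^{CN}e^{\beta\gamma N/4}.
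\end{equation}
Moreover, $\PP(\tau\le e^N)\le e^{-N}$.
\end{lemma}

\begin{proof}
\emph{Short times.} Direct differentiation gives $\mathcal Ge^{2\beta E}\le C\beta^2DNe^{2\beta E}$. Hence
\begin{equation}\label{expm}
\EE e^{2\beta E(\phi(t))}\le e^{CN+\beta\gamma N/2}\qquad(t\le t_*).
\end{equation}
Let $p$ be the density of $\phi(t_*)$ with respect to $d\phi$. Without drift this density would be at most $(C\beta)^N$. The squared norm of the drift is at most $C\beta^2D^2N$, so the Girsanov factor at time $t_*$ has third moment at most $e^{CN}$. Therefore $\int p^3d\phi\le\beta^{CN}$, and
\[
\|\psi_{t_*}\|^2\le\int p^2e^{\beta E}d\phi\le\Big(\int p^3d\phi\Big)^{1/2}\Big(\int p\,e^{2\beta E}d\phi\Big)^{1/2}.
\]
This proves \eqref{L2} at $t=t_*$.

\emph{Later times.} We claim that for some $c_\beta\in(0,1]$ and all nonzero $\psi\in H^1_0(\cO)$,
\begin{equation}\label{nash}
\cI\le c_\beta\quad\Longrightarrow\quad\|\psi\|\le\beta^{CN}\int|\psi|\,d\mu .
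\end{equation}
Normalize $\|\psi\|=1$. For small $c_\beta$, Lemmas~\ref{rigid} and~\ref{loc} give $\beta\langle E\rangle\le CN\log\beta$. The function $\varphi=\psi\,(d\mu/d\phi)^{1/2}$ satisfies $\int\varphi^2d\phi=1$ and $\int|\nabla\varphi|^2d\phi\le C\beta^2N$.

On a single circle, a function with $\int f^2=1$ obeys
\[
\int f^2\log f^2\le\log\max f^2\le\log\big(1+C\|f'\|_{L^2(\mathbb T)}\big)\le\beta^{-2}\int f'^2+C\log\beta .
\]
Subadditivity of entropy for product measures then gives $\int\varphi^2\log\varphi^2d\phi\le CN\log\beta$. Consequently
\[
\langle\log\psi^2\rangle=\int\varphi^2\log\varphi^2d\phi+\beta\langle E\rangle+\log\mathcal Z\le CN\log\beta .
\]
By Jensen's inequality $\int|\psi|d\mu\ge\exp(-\frac12\langle\log\psi^2\rangle)$, which proves \eqref{nash}.

Take $D^2>(1+a)^2/c_\beta$. Since $\int\psi_t\,d\mu\le1$, Eqs.~\eqref{nash} and \eqref{growth} show that $\|\psi_t\|$ decreases whenever it exceeds $\beta^{CN}$. So \eqref{L2} holds for all $t\ge t_*$.

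\emph{Exit.} We have $\mu(E\ge\gamma N/2)\le\beta^{CN}e^{-\beta\gamma N/2}$. Use \eqref{L2} and Cauchy--Schwarz for $t\ge t_*$, and \eqref{expm} for $t\le t_*$. For large $\beta$ and all $t$ this gives
\[
\PP\big(E(\phi(t))\ge\gamma N/2,\ t<\tau\big)\le\beta^{CN}e^{-\beta\gamma N/8}\le e^{-3N}.
\]
Let $f\ge0$ be smooth, zero on $[0,\gamma/2]$, with $f(\gamma)=1$. On $\cO$, the function $\mathcal Gf(E/N)$ is bounded by $C_\beta D$ and vanishes for $E<\gamma N/2$. Dynkin's formula yields $\PP(\tau\le t)\le C_\beta Dt\,e^{-3N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Put $C_2=1+(1+a)^2$ and $\lambda=1/(2\varepsilon D)$. By Lemma~\ref{static}, the right side of \eqref{growth} is at most $C_2/D$. At any starting time $t_1\ge1$ the bound \eqref{L2} holds. Hence
\[
\EE\Big[\exp\Big(\lambda N\int_{t_1}^{t_1+T}V\,ds\Big);\ \tau>t_1+T\Big]\le\|\psi_{t_1+T}\|\le\exp\Big(C_\beta N+\frac{C_2TN}{2D}\Big).
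\]
For large $T$, Markov's inequality gives
\[
\PP\Big(\int_{t_1}^{t_1+T}V\,ds>3C_2\varepsilon T,\ \tau>t_1+T\Big)\le e^{N(C_\beta-C_2T/D)}\le e^{-N}.
\]
By the exponential martingale inequality, the stopped martingale $\mathcal M$ moves by more than $\varepsilon$ from its value at $t_1$ during this interval with probability at most $2\exp(-\varepsilon^2N/(C_\beta DT))$.

Apply both estimates to all $t_1=1+jT\le e^{c_0N}+T$, $j=0,1,\dots$, and use Lemma~\ref{trap}. For small $c_0$ and large $N$, the total probability of failure is at most $e^{-c_0N}$. Every window $[t,t+T]$ with $1\le t\le e^{c_0N}$ is covered by two consecutive intervals of this family. So \eqref{err} holds with $C\varepsilon$ in place of $\varepsilon$, and renaming $\varepsilon$ completes the proof. \qed

\section{Conclusion}

Degree distribution and wiring play different roles in noise-induced firing. In mean-field theory, no degree distribution with finite second moment removes the resting state above the threshold $a_*$ of all-to-all coupling. At any fixed degree $k\ge3$, suitable wiring turns the threshold $a$ into an effective threshold $ar$, with $r$ as small as desired. The cost is an amplitude $r<1/a$. By Proposition~\ref{amp}, the long-time root mean square of $\im Z$ is at most $1/a+\sqrt{D/(aN)}$ on every graph, so a cost of this order is unavoidable.

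Our networks are constructed for the purpose, and Theorem~\ref{main} does not contradict the mean-field description of random networks in \cite{SZNS}. It shows that a large degree alone does not justify that description. The required noise intensity is large and has not been optimized. The error in the phase equation is controlled in time average, and we do not claim an exactly periodic limit as $N\to\infty$. Finally, Theorem~\ref{mf} concerns the existence of the resting state. Whether that state can undergo a Hopf bifurcation above $a_*$ is left open.

\end{document}
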